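\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\medskip}

\newcommand{\df}{\doteq}
\newcommand{\RM}{$\mathsf{RM}$}
\newcommand{\Sx}{\mathbf{\Delta}(n)}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\oc}{\overline{c}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}

\begin{document}

\title{When Does Measurement-based Resource Allocation\\ Converge to a Single Fair Allocation?}
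\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chasparis proposed a scheme that adjusts the resources and operation-levels of running tasks from noisy performance measurements. Its convergence theorem states that, as the noise vanishes, the process spends most of its time near the limit set of an ODE, and it leaves open whether this set contains unfair allocations. We study a variant with the same limiting ODE, in which the resource update reads filtered measurements and the operation-level update uses a one-measurement gradient estimate. The demand is fixed, the utilities are continuous and concave in the operation-level, and the noise is conditionally centered and bounded, with any amplitude. We prove that the resources converge almost surely to a single fair allocation, with asymptotically efficient operation-levels, for a step-size schedule that depends only on the number of tasks and a modulus of continuity of the utilities. Fair allocations need not be isolated. Step-sizes of order $1/k$ suffice if the modulus is $\cO((\log(1/h))^{-\theta})$ with $\theta>1$, and a three-task example shows that this fails at $\theta=1$. For a constant step-size we give a finite-time bound on the average unfairness and inefficiency.
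\end{abstract}

\section{Introduction}

A resource manager (\RM) that divides processor time or electrical power among running tasks rarely knows how each task responds to its share. Usually it can only measure performance, and the measurements are noisy. Many tasks can also run at several operation-levels, the best of which depends on the share received. Shares and operation-levels must therefore be learned together.

Chasparis \cite{Cha} formulated this problem for a broad class of utility functions. He introduced a fairness measure, a slow recursion that moves the resources along the measured fairness, and a fast recursion for the operation-levels. His main result \cite[Theorem~6.1]{Cha} concerns the limit in which the step-size and the noise amplitude tend to zero and a filter gain tends to infinity. It states that the fraction of time spent near the limit set $\mathcal L$ of an ordinary differential equation (ODE) tends to one in probability.

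This leaves three questions. Does $\mathcal L$ consist of fair allocations? (The discussion in \cite[Section~6.3]{Cha} allows that it may not.) Can exact fairness be reached when the noise does not vanish? And do the resources settle at one allocation? The last question is the hardest. The utilities are only continuous in the resources, and the fair allocations may form a continuum along which small errors could move the process forever.

We answer the first question for the ODE of \cite{Cha}: each of its solutions converges to one fair allocation. We answer the other two for a variant of the recursion, which filters the measurements used by the resource update and has a different operation-level update. Under fixed demand and bounded centered noise of any amplitude, the resources converge almost surely to one fair allocation, provided that the step-sizes are matched to a modulus of continuity of the utilities. We also show that this proviso cannot be dropped.

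Section~\ref{sec:related} places the results in the literature. Sections~\ref{sec:problem} and~\ref{sec:dynamics} give the model and the recursion. Section~\ref{sec:resource} analyzes the resource update along a single sample path. Section~\ref{sec:overall} proves the main theorem and its sharpness, and Section~\ref{sec:conclusions} lists open questions.

\medskip
\noindent\textit{Notation:}
\begin{itemize}
\item $\Sx$ is the set of probability vectors in $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm.
\item $\Pi_{[a,b]}[y]$ is the point of $[a,b]$ nearest to $y$.
\item $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $n,\ul,\oc,\overline\eta$ of Section~\ref{sec:problem}.
\end{itemize}

\section{Related Work and Contributions}\label{sec:related}

The scheme of \cite{Cha} generalizes a design for time-sensitive computing applications \cite{CMBA}, and is analyzed by the ODE method \cite{KY}. That method confines a process to a set, and more is needed to obtain a single limit. For stochastic gradient recursions with non-isolated equilibria, the established tool is a \L ojasiewicz inequality for a smooth potential; see Tadi\'c \cite{Tad} and Bena\"im \cite{Ben}. The ODE considered here has a potential, but it is only $C^1$ and need not satisfy such an inequality.

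The closest deterministic results concern the mass-conserving flow
\begin{equation}\label{eq:nonlocal}
\dot y_i=-f(y_i)+\sum_{j=1}^n\mu_jf(y_j),\qquad \mu_j>0,\quad\sum_j\mu_j=1 .
\end{equation}
Pego \cite{Peg} proved that its bounded solutions converge. Park and Pego \cite[Theorem~1]{PP} gave a corrected and simpler proof, for $f$ locally Lipschitz and piecewise $C^1$. Both arguments use Sard's theorem to find a regular curve of equilibria, and neither treats noise. Grossberg \cite{Gro} studied the related systems $\dot x_i=a_i(x)(b_i(x_i)-c(x))$ with $c$ monotone in every coordinate, a property that our common term lacks.

We borrow two tools. The first is the family of Lyapunov functions obtained by composing the nonlinearity with a monotone function and integrating, which goes back to Andrews and Ball \cite{AB} and Novick-Cohen and Pego \cite{NP}. The second is the one-measurement gradient estimate of Spall \cite{Spa} and Flaxman, Kalai and McMahan \cite{FKM}. Our main step is to choose a member of the Lyapunov family according to the past of the trajectory, so that it is constant on the region already visited. Any later progress into new territory is then controlled by the future errors alone.

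For a fixed demand, and under Assumptions~\ref{as:utility} and~\ref{as:noise} below, the contributions are as follows.
\begin{enumerate}
\item \emph{A single limit under persistent noise.} For every modulus of continuity there is a step-size schedule under which the resources generated by the recursion of Section~\ref{sec:dynamics} converge almost surely to one fair allocation, and the operation-levels become efficient. The schedule $\epsilon_k=1/(k+n)$ works whenever the modulus is $\cO((\log(1/h))^{-\theta})$ for some $\theta>1$. This includes all H\"older utilities (Theorem~\ref{th:main}(a)).
\item \emph{Sharpness.} The last statement is false for $\theta=1$, even with three tasks and no noise. Moreover, for three tasks no vanishing schedule of Section~\ref{sec:recursion} works for all continuous utilities (Theorem~\ref{th:sharp}).
\item \emph{Constant step-size.} We bound the average unfairness and inefficiency over any finite horizon. The fraction-of-time conclusion of \cite{Cha} follows for our recursion at fixed noise, with the fair and efficient pairs in place of $\mathcal L$ (Theorem~\ref{th:main}(b)).
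\end{enumerate}
Convergence of every solution of the limiting ODE is the error-free case of the analysis (Theorem~\ref{th:main}(c)).

\section{Problem Formulation and Objective}\label{sec:problem}

\subsection{Framework}

There are $n\ge2$ tasks. Task $i$ has a weight $\lambda_i\in(0,1]$, receives a share $v_i$ of the resource, and runs at an operation-level $s_i\in[0,1]$. The allocation $v$ must lie in $\Sx$ at all times. We write $\ul\df\min_i\lambda_i$. As in \cite[Theorem~6.1]{Cha}, the user demand is fixed, so we omit it and denote the utility of task $i$ by $u_i(s_i,v_i)$.

\begin{assumption}[Utility function]\label{as:utility}
Each $u_i:[0,1]^2\to[1,\oc]$ is continuous, and is concave in its first argument.
\end{assumption}

This is \cite[Assumption~3.2]{Cha} without differentiability in $s_i$. At time $k=0,1,\dots$ the \RM\ applies $(s(k),v(k))$ and observes only
\[
\tilde u_i(k)=u_i(s_i(k),v_i(k))+\eta_i(k),\qquad i=1,\dots,n.
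\]

\begin{assumption}[Noise]\label{as:noise}
There is $\overline\eta<\infty$ with $|\eta_i(k)|\le\overline\eta$. The conditional mean of $\eta_i(k)$ is zero given all earlier measurements and all random choices of the \RM\ up to and including time $k$.
\end{assumption}

The noise may be dependent across tasks. We set $B\df\oc+\overline\eta$, so that $|\tilde u_i(k)|\le B$.

By uniform continuity, the utilities admit a \emph{modulus}. By this we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega(h)\ge h$, and
\[
|u_i(s,x)-u_i(s,x')|\le\omega(|x-x'|)\qquad\text{for all }i,s,x,x'.
\]
We fix one. Concavity gives $\omega(Mh)\le M\omega(h)$ for $M\ge1$, which we use without comment.

\subsection{Fairness and efficiency}

The fairness measure of \cite{Cha} is
\[
\Phi_i(s,v)\df\frac{\lambda_i}{u_i(s_i,v_i)}-v_i\sum_{j=1}^n\frac{\lambda_j}{u_j(s_j,v_j)} .
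\]
Let $u_i^*(x)\df\max_{s\in[0,1]}u_i(s,x)$. The maximizer need not be unique.

\begin{definition}[Fair and efficient pair \cite{Cha}]
A pair $(s,v)\in[0,1]^n\times\Sx$ is fair if $\Phi_i(s,v)=0$ for all $i$, and efficient if $u_i(s_i,v_i)=u_i^*(v_i)$ for all $i$. We denote the set of pairs with both properties by $\cZ^*$.
\end{definition}

Thus $\cZ^*$ is the zero set of the continuous residual
\[
R(s,v)\df\sum_i\Phi_i(s,v)^2+\sum_i\big(u_i^*(v_i)-u_i(s_i,v_i)\big)^2 .
\]
Put $w_i(x)\df\lambda_i/u_i^*(x)$, $W(v)\df\sum_jw_j(v_j)$ and $g_i(x)\df x\,u_i^*(x)/\lambda_i$. The function $u_i^*$ inherits the modulus $\omega$, so
\begin{equation}\label{eq:gmod}
|g_i(x)-g_i(x')|\le C\omega(|x-x'|).
\end{equation}
The limiting ODE of \cite[Theorem~6.1]{Cha} evaluates $\Phi$ at efficient operation-levels:
\begin{equation}\label{eq:ode}
\dot v_i=w_i(v_i)-v_iW(v)=w_i(v_i)W(v)\Big(\frac1{W(v)}-g_i(v_i)\Big).
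\end{equation}
If all $g_i(v_i)$ equal $q$, then $v_i=qw_i(v_i)$, and summing gives $q=1/W(v)$. Hence the set of equilibria is
\[
\cV^*\df\{v\in\Sx:\ g_1(v_1)=\dots=g_n(v_n)\}.
\]
We call its elements \emph{fair allocations}. It is nonempty by Brouwer's theorem, applied to $v\mapsto(w_i(v_i)/W(v))_i$. A pair $(s,v)$ belongs to $\cZ^*$ exactly when it is efficient and $v\in\cV^*$.

\subsection{Example}\label{sec:example}

If each $u_i^*$ is nondecreasing, then each $g_i$ is strictly increasing and $\cV^*$ is one point. Assumption~\ref{as:utility} permits much more. Take $n=3$, $\lambda_i=1$ and any continuous $G:\mathbb R\to[1,3]$. For $x\in[\frac14,\frac12]$ let
\begin{equation}\label{eq:example}
u_1(s,x)=u_2(s,x)=\frac{G(x)}x,\qquad u_3(s,x)=\frac{G((1-x)/2)}x,
\end{equation}
and extend these functions continuously by constants outside this interval. Their values lie in $[2,12]$. Every allocation $(z,z,1-2z)$ with $z\in[\frac14,\frac38]$ is fair, and $G$ may be nowhere differentiable.

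\subsection{Objective}

We seek a recursion that uses one measurement per task and step, keeps $v(k)$ in $\Sx$, drives $R(s(k),v(k))$ to zero, and makes $v(k)$ converge.

\section{Learning Dynamics}\label{sec:dynamics}

\subsection{Resources update}

Given estimates $\hat u_i(k)\in[1,B]$ and step-sizes $0<\epsilon_k\le1/n$, the \RM\ sets
\begin{equation}\label{eq:v}
v_i(k+1)=v_i(k)+\epsilon_kF_i(k),\qquad
F_i(k)\df\frac{\lambda_i}{\hat u_i(k)}-v_i(k)\sum_j\frac{\lambda_j}{\hat u_j(k)} .
\end{equation}
With $\hat u_i=\tilde u_i$ this is the resource update of \cite{Cha}. That choice is biased at fixed noise. For instance, let $n=2$, $\lambda_i=1$, $u_i\equiv2$ and $\eta_2\equiv0$, and let the $\eta_1(k)$ be independent uniform signs. Then
\[
\E v_1(k+1)=\E v_1(k)+\epsilon_k\big(\tfrac23-\tfrac76\,\E v_1(k)\big).
\]
So $\E v_1(k)\to\frac47$ whenever $\sum_k\epsilon_k=\infty$, although the fair share is $\frac12$. We therefore average before inverting:
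\begin{equation}\label{eq:rho}
\rho_i(k)=(1-\gamma_k)\rho_i(k-1)+\gamma_k\tilde u_i(k),\qquad
\hat u_i(k)\df\max\{1,\rho_i(k)\}.
\end{equation}

\subsection{Operation-level update}

Each task keeps a nominal level $\sigma_i(k)$ and runs at a small perturbation of it:
\begin{equation}\label{eq:s}
s_i(k)=\sigma_i(k)+\delta_k^2\zeta_i(k),\qquad
\sigma_i(k+1)=\Pi_{[\delta_k,1-\delta_k]}\big[\sigma_i(k)+\delta_k^6\,\tilde u_i(k)\zeta_i(k)\big].
\end{equation}
Here $\zeta_i(k)$ is uniform on $\{-1,1\}$ and independent of the history $\cH_k$ before step $k$. This rule replaces the update of \cite{Cha}, which uses a ratio of two filtered derivatives. We make no claim about that update.

\subsection{Overall update recursion}\label{sec:recursion}

Let $t_k\df\sum_{l<k}\epsilon_l$. The overall recursion is (\ref{eq:v})--(\ref{eq:s}) with $\gamma_k\df\delta_k^3$ and a deterministic schedule of one of two types:
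\begin{itemize}
\item \emph{constant:} $\epsilon_k=\epsilon\in(0,1/n]$ and $\delta_k=\frac14\epsilon^{1/10}$;
\item \emph{vanishing:} $(k+n)^{-2}\le\epsilon_k\le(k+n)^{-1}$, $t_k\to\infty$, and $\delta_k=\frac14(k+n)^{-1/10}$.
\end{itemize}
In both cases $\delta_k\le\frac14$ is nonincreasing, and
\begin{equation}\label{eq:scales}
\epsilon_k\le(4\delta_k)^{10},\qquad \delta_k\le\delta_l\le2\delta_k\quad\text{for }k/2\le l\le k .
\end{equation}
An initial state is \emph{admissible} if $v(0)\in\Sx$, $\sigma_i(0)\in[\delta_0,1-\delta_0]$ and $|\rho_i(-1)|\le B$. From such a state, $\sigma_i(k)\in[\delta_k,1-\delta_k]$, $s_i(k)\in[\delta_k/2,1-\delta_k/2]$ and $\hat u_i(k)\in[1,B]$ for all $k$.

For $j\ge1$ define $h_j>0$ by $\omega(h_j)=2^{-j}$. Fix integers $0=k_0<k_1<\cdots$ with $\omega(k_j^{-1/10})\le2^{-j}h_j$ for $j\ge1$. We say that a vanishing schedule is \emph{matched to $\omega$} if at least one of the following holds:
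\begin{itemize}
\item (S1) $\omega(h)=\cO((\log(1/h))^{-\theta})$ as $h\downarrow0$, for some $\theta>1$;
\item (S2) $t_{k_j}\le j$ for all large $j$.
\end{itemize}
Under (S1) every vanishing schedule is matched, and the \RM\ needs no knowledge of $\omega$.

\begin{proposition}[Matched schedules]\label{pr:schedule}
For every modulus $\omega$ there is a vanishing schedule, depending only on $\omega$ and $n$, that satisfies (S2).
\end{proposition}
\begin{proof}
For $k_{j-1}\le k<k_j$, take $\epsilon_k=(k+n)^{-1}$ if $t_k\le j-2$, and $\epsilon_k=(k+n)^{-2}$ otherwise. Every step of the first kind before $k_j$ ends with $t_{k+1}\le j-1$. All steps of the second kind sum to at most $1$. Hence $t_{k_j}\le j$. If $t_k$ were bounded, all late steps would be of the first kind, a contradiction.
\end{proof}

\section{Resource Allocation Convergence Properties}\label{sec:resource}

This section is deterministic. It applies to (\ref{eq:v}) with any estimates $\hat u_i(k)\in[1,B]$, however they and the operation-levels are produced. We assume $t_k\to\infty$, and write $\hat w_i\df\lambda_i/\hat u_i(k)\in[\ul/B,1]$ and $\hat W\df\sum_j\hat w_j$.

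\subsection{Feasibility}

The following observation is a version of \cite[Proposition~5.3]{Cha}.

\begin{proposition}[Feasibility]
If $v(0)\in\Sx$, then $v(k)\in\Sx$ for all $k$.
\end{proposition}
\begin{proof}
We have $v(k+1)=(1-\epsilon_k\hat W)v(k)+\epsilon_k\hat W\cdot(\hat w/\hat W)$. Here $\hat w/\hat W\in\Sx$ and $0<\epsilon_k\hat W\le n\epsilon_k\le1$.
\end{proof}

\subsection{Dissipation}

Put $\ua\df n(\ul/B)^2$ and $\oa\df n$.

\begin{definition}[Perturbed solution]
A Lipschitz curve $x:[0,\infty)\to\Sx$ is a perturbed solution with error $e=(e_1,\dots,e_n)$ if
\begin{equation}\label{eq:pert}
\dot x_i(t)=a_i(t)\big(p(t)-g_i(x_i(t))+e_i(t)\big)\qquad\text{for all $i$ and almost all $t$},
\end{equation}
where $p,e_i,a_i$ are bounded measurable functions and $\ua\le a_i\le\oa$.
\end{definition}

Every solution of (\ref{eq:ode}) in $\Sx$ is a perturbed solution with $e=0$. The \emph{interpolation}
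\[
x(t)\df v(k)+(t-t_k)F(k),\qquad t\in[t_k,t_{k+1}),
\]
is also a perturbed solution. Indeed, on this interval we may take $a_i=\hat w_i\hat W$, $p=1/\hat W$ and $e_i(t)=g_i(x_i(t))-v_i(k)\hat u_i(k)/\lambda_i$. Since $|F_i(k)|\le n$, (\ref{eq:gmod}) gives
\begin{equation}\label{eq:err}
|e(t)|\le C\Big(\omega(\epsilon_k)+\max_i|\hat u_i(k)-u_i^*(v_i(k))|\Big),\qquad t\in[t_k,t_{k+1}).
\end{equation}

For a nondecreasing, possibly discontinuous $\phi:\mathbb R\to\mathbb R$, define the continuous function
\[
V_\phi(x)\df\sum_i\int_0^{x_i}\phi(g_i(z))\,dz .
\]
Along a perturbed solution, write
\[
y_i\df g_i(x_i)-p,\qquad y_i^\phi\df\phi(g_i(x_i))-\phi(p).
\]
Monotonicity of $\phi$ gives $y_i^\phi y_i\ge0$.

\begin{proposition}[Dissipation]\label{pr:diss}
Along any perturbed solution, for $t\le t'$,
\begin{equation}\label{eq:identity}
\int_t^{t'}\sum_ia_iy_i^\phi y_i=V_\phi(x(t))-V_\phi(x(t'))+\int_t^{t'}\sum_ia_iy_i^\phi e_i .
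\end{equation}
If $\phi$ is also $1$-Lipschitz, then
\begin{equation}\label{eq:diss}
\ua\int_t^{t'}\sum_iy_i^\phi y_i\le2\big[V_\phi(x(t))-V_\phi(x(t'))\big]+\oa\int_t^{t'}|e|^2 .
\end{equation}
In particular, for all $T\ge0$,
\begin{equation}\label{eq:energy}
\int_0^T\big(|y|^2+|\dot x|^2\big)\le C+C\int_0^T|e|^2 .
\end{equation}
\end{proposition}
\begin{proof}
The formula $\int_{x_i(t)}^{x_i(t')}\psi=\int_t^{t'}\psi(x_i)\dot x_i$ holds for continuous $\psi$. It is preserved under bounded pointwise limits, so it holds for all bounded Borel $\psi$. Apply it to $\psi=\phi\circ g_i$ and sum over $i$. Since $\sum_i\dot x_i=0$, we have $\sum_i\phi(g_i(x_i))\dot x_i=\sum_iy_i^\phi\dot x_i$. Substituting $\dot x_i=a_i(e_i-y_i)$ gives (\ref{eq:identity}).

If $\phi$ is $1$-Lipschitz, then $(y_i^\phi)^2\le y_i^\phi y_i$. Thus $y_i^\phi e_i\le\frac12y_i^\phi y_i+\frac12e_i^2$, which gives (\ref{eq:diss}). For (\ref{eq:energy}), take $\phi$ to be the identity, and use $0\le V_\phi\le\oc/\ul$ and $|\dot x|\le\oa(|y|+|e|)$.
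\end{proof}

\subsection{Convergence to one fair allocation}

\begin{proposition}[Single limit]\label{pr:single}
Let $x$ be a perturbed solution. Suppose that there are times $1\le T_1<T_2<\cdots\to\infty$ and numbers $b_j>0$ such that
\begin{equation}\label{eq:crit}
T_{j+1}\int_{T_j}^\infty|e|^2\le b_j^2\quad\text{for all }j,\qquad\sum_j\omega(b_j)<\infty .
\end{equation}
Then $x(t)$ converges to a point of $\cV^*$.
\end{proposition}
\begin{proof}
By the Cauchy--Schwarz inequality, $\int_{T_j}^{T_{j+1}}|e|\le b_j\le\omega(b_j)$. So both $|e|$ and $|e|^2$ are integrable on $[0,\infty)$.

\emph{Step 1: a fair accumulation point.} By (\ref{eq:energy}), $|y|^2$ is integrable. Choose $\tau_m\to\infty$ such that $y(\tau_m)\to0$ and $x(\tau_m)$ converges to some $x^*\in\Sx$. Since $g_i(x_i)-g_l(x_l)=y_i-y_l$, the numbers $g_i(x_i^*)$ have a common value $q$. Thus $x^*\in\cV^*$.

\emph{Step 2: $g_i(x_i(t))\to q$ for every $i$.} Fix $\tau=\tau_m\ge T_1$. For $t\ge\tau$, let $H_i(t)$ be the smallest interval containing $x_i^*$ and $x_i([\tau,t])$, and put
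\[
r(t)\df\max_i\ \max_{z\in H_i(t)}|g_i(z)-q| .
\]
This function is nondecreasing. We claim that
\begin{equation}\label{eq:growth}
r(T_{j+1})\le r(t)+C\omega(b_j)\qquad\text{whenever }\max\{\tau,T_j\}\le t\le T_{j+1}.
\end{equation}

Fix such a $t$, write $r=r(t)$, and take
\[
\phi(z)\df z-\Pi_{[q-r,\,q+r]}[z].
\]
This function is nondecreasing and $1$-Lipschitz. Moreover $\phi\circ g_i$ vanishes on $H_i(t)$, which contains both $x_i(t)$ and $x_i^*$. Therefore
\[
V_\phi(x(t))=V_\phi(x^*)=\lim_{m'\to\infty}V_\phi(x(\tau_{m'})).
\]
Apply (\ref{eq:diss}) on $[t,\tau_{m'}]$ and let $m'\to\infty$. With $\kappa\df\oa/\ua\ge1$, we obtain
\begin{equation}\label{eq:future}
\int_t^\infty y_i^\phi y_i\le\kappa\,b_j^2/T_{j+1}\qquad\text{for each }i .
\end{equation}

Let $Q_i$ be the set of times in $[t,T_{j+1}]$ at which $|g_i(x_i)-q|>r+b_j$. At such a time, $\phi$ has slope one within distance $b_j$ of $g_i(x_i)$. Hence $|y_i^\phi|\ge\min\{|y_i|,b_j\}$, and so
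\[
|y_i|\le(y_i^\phi y_i)^{1/2}+y_i^\phi y_i/b_j\qquad\text{on }Q_i .
\]
By (\ref{eq:future}), Cauchy--Schwarz and $T_{j+1}\ge1$,
\[
\int_{Q_i}|\dot x_i|\le\oa\int_{Q_i}\big(|y_i|+|e_i|\big)\le\oa\big(\sqrt\kappa\,b_j+\kappa b_j+b_j\big)\le3\kappa\oa\,b_j .
\]
Now let $t''\in Q_i$. Since $t\notin Q_i$ and $Q_i$ is relatively open, there is a last time $t'\in[t,t'')$ outside $Q_i$. Then $(t',t'']\subset Q_i$, so $|x_i(t'')-x_i(t')|\le3\kappa\oa b_j$. By (\ref{eq:gmod}),
\[
|g_i(x_i(t''))-q|\le r+b_j+C\omega(3\kappa\oa b_j)\le r+C\omega(b_j).
\]
The same bound holds trivially at the times of $[t,T_{j+1}]$ outside $Q_i$. Since $H_i(T_{j+1})=H_i(t)\cup x_i([t,T_{j+1}])$, this proves (\ref{eq:growth}).

Let $j(m)$ be the index with $T_{j(m)}\le\tau_m<T_{j(m)+1}$. Iterating (\ref{eq:growth}), and bounding $r(\tau_m)$ by (\ref{eq:gmod}), gives
\[
\sup_{t\ge\tau_m}\ \max_i|g_i(x_i(t))-q|\le C\omega(|x(\tau_m)-x^*|)+C\sum_{j\ge j(m)}\omega(b_j).
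\]
The right-hand side tends to zero as $m\to\infty$.

\emph{Step 3: no oscillation inside a level set.} Apply (\ref{eq:identity}) with $\phi(z)={\rm sign}(z-q)$, where ${\rm sign}(0)=0$. Here $|V_\phi|\le1$ and $|y_i^\phi|\le2$. Since $|e|$ is integrable, so is each $y_i^\phi y_i$. At times when $g_i(x_i)=q$ we have $y_i^\phi y_i=|y_i|$. Hence
\begin{equation}\label{eq:flat}
\int_{\{t:\ g_i(x_i(t))=q\}}|\dot x_i|<\infty .
\end{equation}
Suppose that $\liminf_{t\to\infty} x_i(t)<\alpha<\beta<\limsup_{t\to\infty} x_i(t)$. Every point of $[\alpha,\beta]$ is visited at arbitrarily late times, so $g_i\equiv q$ on $[\alpha,\beta]$ by Step~2. Each of the infinitely many crossings of $[\alpha,\beta]$ then contributes at least $\beta-\alpha$ to (\ref{eq:flat}), which is impossible. Thus $x(t)$ converges, and its limit is $x^*$.
\end{proof}

\begin{proposition}[Fairness]\label{pr:fair}
Consider (\ref{eq:v}) with $v(0)\in\Sx$ and a vanishing schedule matched to $\omega$. If
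\[
\max_i|\hat u_i(k)-u_i^*(v_i(k))|=\cO\big(\omega(k^{-1/10})\big),
\]
then $v(k)$ converges to a point of $\cV^*$.
\end{proposition}
\begin{proof}
We verify (\ref{eq:crit}) for the interpolation. It suffices to do so for all large $j$, since finitely many $T_j$ may be discarded. In this proof, constants may also depend on $\omega$, $\theta$ and the given sequences. By (\ref{eq:err}), $|e(t)|\le C\omega(k^{-1/10})$ on $[t_k,t_{k+1})$ for large $k$.

Assume (S1). On this interval $t<t_{k+1}\le\log(k+n)$, so $|e(t)|\le Ct^{-\theta}$ for large $t$. Take $T_j=\exp(\theta^j)$, so that $T_{j+1}=T_j^\theta$. Then
\[
T_{j+1}\int_{T_j}^\infty|e|^2\le C\,T_j^{\theta}\,T_j^{1-2\theta}=C\exp\big(-(\theta-1)\theta^j\big)\df b_j^2 .
\]
By (S1) again, $\omega(b_j)=\cO(\theta^{-j\theta})$, which is summable.

Assume (S2). For large $j$, a time $t\ge j$ lies in an interval $[t_k,t_{k+1})$ with $k\ge k_j$. Hence $|e(t)|\le C2^{-j}h_j$ for $t\ge j$. Take $T_j=j$. Since $h_j$ decreases,
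\[
T_{j+1}\int_{T_j}^\infty|e|^2\le C(j+1)\sum_{m\ge j}4^{-m}h_m^2\le Ch_j^2\df b_j^2 .
\]
Then $\omega(b_j)\le C2^{-j}$, which is summable.
\end{proof}

\subsection{Discussion}

Proposition~\ref{pr:single} uses only (\ref{eq:gmod}), conservation of the total resource, and positive upper and lower bounds on the $a_i$. When $e=0$, condition (\ref{eq:crit}) holds with $T_j=j$ and $b_j=h_j$, whatever the modulus.

This case also covers (\ref{eq:nonlocal}) for every continuous $f:\mathbb R\to\mathbb R$. Given a solution with $|y_i|<M$, let $S=\sum_j\mu_j(y_j+M)$, which is constant. Take $x_i=\mu_i(y_i+M)/S$, $g_i(x)=f(Sx/\mu_i-M)$ and $a_i=\mu_i/S$. So the regularity hypotheses of \cite[Theorem~1]{PP} can be reduced to continuity.

\section{Overall Convergence Properties}\label{sec:overall}

\subsection{Tracking}

We now show that the fast variables supply the estimates needed in Section~\ref{sec:resource}. In both lemmas we assume Assumptions~\ref{as:utility} and~\ref{as:noise}, an admissible initial state, and a schedule of either type. Put $N_k\df\lceil2\delta_k^{-9}\rceil$. We use the Azuma--Hoeffding inequality \cite{Azu}: finitely many martingale differences with deterministic bounds $|\xi_l|\le d_l$ satisfy
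\[
\Prb\Big[\Big|\sum_l\xi_l\Big|>r\Big]\le2\exp\Big(-\frac{r^2}{2\sum_ld_l^2}\Big).
\]

\begin{lemma}[Efficiency]\label{lm:eff}
For every $i$ and every $k$ with $k\ge2N_k$,
\[
\Prb\big[u_i^*(v_i(k))-u_i(s_i(k),v_i(k))>C\omega(\delta_k)\big]\le2N_ke^{-c/\delta_k}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and write $\delta=\delta_k$ and $N=N_k$. All times $l$ below lie in $[k-N,k]$, where $\delta\le\delta_l\le2\delta$.

\emph{Step 1: an interval of nearly optimal levels.} By (\ref{eq:scales}), $|v(l)-v(k-N)|\le nN(8\delta)^{10}\le C\delta$. Let $U\df u(\cdot,v(k-N))$. Then
\[
\sup_s|u(s,v(l))-U(s)|\le\Omega\df C\omega(\delta).
\]
Let $s^*$ maximize $U$. By concavity, the set
\[
\{s\in[0,1]:\ U(s)\ge U(s^*)-2\Omega-4\oc\delta\}
\]
is an interval $[\alpha,\beta]$. It contains $(1-4\delta)s^*+4\delta\cdot\frac12$, where $U$ is at least $(1-4\delta)U(s^*)$. Hence $\alpha\le1-2\delta$ and $\beta\ge2\delta$.

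\emph{Step 2: drift toward the interval.} Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:drift}
\delta_l^6\tilde u(l)\zeta(l)=\tfrac12\delta_l^6\big[u(\sigma(l)+\delta_l^2,v(l))-u(\sigma(l)-\delta_l^2,v(l))\big]+\xi_l ,
\end{equation}
where $\E[\xi_l\mid\cH_l]=0$ and $|\xi_l|\le C\delta^6$. Consider the event
\begin{equation}\label{eq:event}
\Big|\sum_{l=k-m}^{k-1}\xi_l\Big|\le\delta^2+\tfrac12m\delta^9\qquad\text{for all }1\le m\le N .
\end{equation}
Since $(\delta^2+\frac12m\delta^9)^2\ge2m\delta^{11}$, it fails with probability at most $2Ne^{-c/\delta}$. From now on we assume that it holds.

Suppose $\alpha>0$. Then $U(\alpha)=U(s^*)-2\Omega-4\oc\delta$, so $s^*>\alpha$ and $u(s^*,v(l))-u(\alpha,v(l))\ge\delta$. By concavity, every chord of $u(\cdot,v(l))$ within $[0,\alpha]$ has slope at least $\delta$.

Put $\alpha'\df\alpha-4B\delta^2$. Both $\delta_l^2$ and $|\delta_l^6\tilde u(l)|$ are at most $4B\delta^2$. Thus, if $\sigma(l)\le\alpha'$, both evaluation points in (\ref{eq:drift}) lie in $[0,\alpha]$. Also, the argument of the projection in (\ref{eq:s}) is at most $\alpha\le1-\delta_l$, so the projection cannot lower it. Therefore
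\begin{equation}\label{eq:push}
\sigma(l)\le\alpha'\quad\Longrightarrow\quad\sigma(l+1)\ge\sigma(l)+\delta^9+\xi_l .
\end{equation}
If $\sigma(l)\le\alpha'$ for all $k-N\le l<k$, then (\ref{eq:event}) and (\ref{eq:push}) give $\sigma(k)\ge\delta+\frac12N\delta^9-\delta^2>1$, which is impossible. So there is a last $l$ in this range with $\sigma(l)>\alpha'$. We have $\sigma(l+1)\ge\alpha'-4B\delta^2$, and (\ref{eq:event}) and (\ref{eq:push}) give $\sigma(k)\ge\sigma(l+1)-\delta^2$. It follows that
\[
s(k)\ge\alpha-10B\delta^2 .
\]
This is trivial if $\alpha=0$. By symmetry, $s(k)\le\beta+10B\delta^2$.

\emph{Step 3: the loss in utility.} If $s(k)<\alpha$, then $\alpha>\delta/2$. Concavity and $U(0)\ge0$ give
\[
U(s(k))\ge\frac{s(k)}\alpha\,U(\alpha)\ge U(\alpha)-20B\oc\,\delta .
\]
The case $s(k)>\beta$ is symmetric. In all cases, $U(s(k))\ge U(s^*)-C\omega(\delta)$. Replacing $U$ by $u(\cdot,v(k))$ changes the gap to the maximum by at most $2\Omega$.
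\end{proof}

Define the tracking error
\[
D(k)\df\max_i\Big\{u_i^*(v_i(k))-u_i(s_i(k),v_i(k))+|\hat u_i(k)-u_i^*(v_i(k))|\Big\}\le2B .
\]

\begin{lemma}[Tracking]\label{lm:track}
If $k\ge3N_k$, then $\Prb[D(k)>C\omega(\delta_k)]\le C\delta_k^{20}$.
\end{lemma}
\begin{proof}
Fix a task, and use the same abbreviations. Unrolling (\ref{eq:rho}) gives
\[
\rho(k)=\pi\,\rho(k-N)+\sum_{l=k-N+1}^k\pi_l\,\big[u(s(l),v(l))+\eta(l)\big].
\]
The weights are deterministic and nonnegative, and they sum to one. They satisfy $\pi\le(1-\delta^3)^N\le\delta$ and $\pi_l\le8\delta^3$.

Each $l$ in the sum satisfies $l\ge2N\ge2N_l$. By Lemma~\ref{lm:eff} and the bound $|v(l)-v(k)|\le C\delta$, we have
\[
|u(s(l),v(l))-u^*(v(k))|\le C\omega(\delta)\qquad\text{for all these }l,
\]
except with probability $2N^2e^{-c/\delta}$. Since $\sum_l\pi_l^2\le8\delta^3$, we also have $|\sum_l\pi_l\eta(l)|\le\delta$, except with probability $2e^{-c/\delta}$.

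Outside these events, $|\rho(k)-u^*(v(k))|\le C\omega(\delta)$. Since $u^*\ge1$, the same holds with $\hat u(k)$ in place of $\rho(k)$. Summed over the tasks, the failure probability is at most $C\delta^{-18}e^{-c/\delta}\le C\delta^{20}$.
\end{proof}

\subsection{Global convergence}

\begin{theorem}[Global convergence]\label{th:main}
Let Assumptions~\ref{as:utility} and~\ref{as:noise} hold, and let $\omega$ be a modulus of the utilities. Run the recursion (\ref{eq:v})--(\ref{eq:s}) from any admissible initial state.
\begin{enumerate}
\item[(a)] Take a vanishing schedule matched to $\omega$. (One always exists, and $\epsilon_k=1/(k+n)$ is one under (S1).) Then, with probability one, there is a point $v^*\in\cV^*$ such that
\[
v(k)\to v^*\qquad\text{and}\qquad u_i(s_i(k),v_i(k))\to u_i^*(v_i^*)\quad\text{for all }i .
\]
Every accumulation point of $(s(k),v(k))$ lies in $\cZ^*$. If each $u_i(\cdot,v_i^*)$ has a unique maximizer, then $(s(k),v(k))$ converges.
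\item[(b)] Take a constant schedule. Then, for every $K\ge1$,
\begin{equation}\label{eq:finite}
\frac1K\sum_{k=0}^{K-1}\E\,R(s(k),v(k))\le C\Big(\frac1{\epsilon K}+\omega(\epsilon^{1/10})^2\Big),
\end{equation}
where $C$ depends only on $n,\ul,\oc,\overline\eta$. For each $r>0$, the fraction of the first $K$ steps spent within distance $r$ of $\cZ^*$ tends to one in probability as $\epsilon\to0$ and $\epsilon K\to\infty$, with $\overline\eta$ fixed.
\item[(c)] Every solution $v:[0,\infty)\to\Sx$ of the limiting ODE (\ref{eq:ode}) converges to a point of $\cV^*$. The set of all limit points of its solutions is exactly $\cV^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A matched schedule exists by Proposition~\ref{pr:schedule}. For a vanishing schedule, $N_k=\cO(k^{9/10})$ and $\delta_k^{20}=\cO(k^{-2})$. By Lemma~\ref{lm:track} and the Borel--Cantelli lemma, almost surely $D(k)\le C\omega(k^{-1/10})$ for all large $k$. On each such sample path, Proposition~\ref{pr:fair} gives $v(k)\to v^*\in\cV^*$.

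Since $D(k)\to0$ and $u_i^*$ is continuous, $u_i(s_i(k),v_i(k))\to u_i^*(v_i^*)$. By continuity of $u_i$, every accumulation point of $s_i(k)$ maximizes $u_i(\cdot,v_i^*)$. This gives the remaining claims.

(b) Lemma~\ref{lm:track} and $\omega(h)\ge h$ give $\E D(k)^2\le C\omega(\epsilon^{1/10})^2$ for $k\ge3N_0$. There are $3N_0\le C/\epsilon$ earlier steps, and $D(k)\le2B$ at each of them. Hence
\begin{equation}\label{eq:sumD}
\sum_{k<K}\E D(k)^2\le C/\epsilon+CK\omega(\epsilon^{1/10})^2 .
\end{equation}
Apply (\ref{eq:energy}) to the interpolation with $T=\epsilon K$. By (\ref{eq:err}), on every sample path,
\[
\sum_{k<K}|F(k)|^2\le C/\epsilon+C\sum_{k<K}\big(\omega(\epsilon)^2+D(k)^2\big).
\]
Also $|\hat u_i(k)-u_i(s_i(k),v_i(k))|\le D(k)$, and both numbers are at least $1$. So $|\Phi_i(s(k),v(k))-F_i(k)|\le CD(k)$, and
\[
R(s(k),v(k))\le C\big(|F(k)|^2+D(k)^2\big).
\]
With (\ref{eq:sumD}), this proves (\ref{eq:finite}). By compactness, $R$ has a positive lower bound on the pairs at distance at least $r$ from $\cZ^*$. Markov's inequality now gives the last claim.

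(c) Apply Proposition~\ref{pr:single} with $e=0$, $T_j=j$ and $b_j=h_j$. Conversely, each point of $\cV^*$ is a constant solution.
\end{proof}

\subsection{Sharpness}

By Theorem~\ref{th:main}(c), the ODE converges for all continuous utilities. The recursion does not, because its discretization errors can carry it back and forth along a segment of fair allocations.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $n=3$, $\lambda_i=1$ and $\eta_i\equiv0$. For every vanishing schedule there are utilities satisfying Assumption~\ref{as:utility}, and an admissible initial state, for which $v(k)$ does not converge. For $\epsilon_k=1/(k+3)$, the utilities can be chosen with a modulus $\omega(h)=\cO(1/\log(1/h))$. Both statements remain true if the filter is switched off, that is, if $\gamma_k\equiv1$.
\end{theorem}
\begin{proof}
We first prescribe an oscillating sequence $v(k)$. We then build a function $G$ for which the utilities (\ref{eq:example}) generate it. These utilities do not depend on $s$, so (\ref{eq:s}) plays no role.

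Shift the time index to start at $k=3$. Then $k^{-2}\le\epsilon_k\le k^{-1}$ and $t_3=0$. For either choice of filter, $1/(64k)\le\gamma_k\le1$. Put $A_k\df1/(1+t_k)$, so that $1/k\le A_k\le1$ and $A_k\downarrow0$. Let $\nu\in(0,1)$ be small. In Steps 1--3, all constants are absolute; in particular, they do not depend on $k$ or $\nu$.

\emph{Step 1: the sequence.} Let
\[
m(t)\df\tfrac13+\nu\sin\log(1+t),\qquad r_k\df\nu^2k^{-9}.
\]
We choose centers $z_k$ successively. Each center determines an interval and three nodes:
\[
I_k\df[z_k-2r_k,z_k+2r_k],\qquad z_{k,1}\df z_k-r_k,\quad z_{k,2}\df z_k+r_k,\quad z_{k,3}\df z_k .
\]
We require that $I_k$ contain no earlier node, and that it be disjoint from $I_l$ whenever $\sqrt k\le l<k$. The excluded centers form a set of measure at most
\[
12kr_k+8\sum_{l\ge\sqrt k}r_l\le C\nu^2k^{-4}.
\]
So we can choose $z_k$ such that
\begin{equation}\label{eq:close}
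|z-m(t_k)|\le C\nu^2k^{-4}\qquad\text{for all }z\in I_k .
\end{equation}
Define
\[
v(k)\df(z_{k,1},\,z_{k,2},\,1-2z_k),\qquad f(k)\df\frac{v(k+1)-v(k)}{\epsilon_k},
\]
together with the auxiliary values $v(2)\df(\frac13,\frac13,\frac13)$ and $f(2)\df0$. The coordinates of $v(k)$ sum to one, and those of $f(k)$ sum to zero. Since $t_k\to\infty$ and $\epsilon_k\to0$, the sequence $v_1(k)$ accumulates at both $\frac13-\nu$ and $\frac13+\nu$.

By (\ref{eq:close}), $f(k)$ equals $(1,1,-2)$ times the mean of $m'$ over $[t_k,t_{k+1}]$, up to an error $\cO(\nu^2k^{-2})$. Both $|m'(t)|$ and $|m''(t)|$ are at most $2\nu/(1+t)$. Hence, for $k\ge3$,
\begin{equation}\label{eq:slow}
\begin{gathered}
|f(k)|+|f(k-1)|\le C\nu A_k,\\
|v(k)-v(k-1)|+|f(k)-f(k-1)|\le C\nu A_k/k .
\end{gathered}
\end{equation}
For small $\nu$ we have $v_i(k)\in[\frac14,\frac12]$ and $|f_i(k)|\le\frac1{24}$.

\emph{Step 2: the intervals overlap rarely.} Put $\varphi_k\df\log(1+t_k)$. For $j\ge0$, call the set of indices $k$ with $\pi(j-\frac12)\le\varphi_k<\pi(j+\frac12)$ a \emph{sweep}. We claim that, for small $\nu$, the intervals of one sweep are pairwise disjoint.

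Suppose that $l<k$ lie in one sweep and $I_l\cap I_k\ne\emptyset$. Then $k>l^2>2l$, so $t_k-t_l\ge\sum_{j=l}^{2l-1}j^{-2}\ge1/(2l)$. Since $1+t_l\le l$, this gives $\varphi_k-\varphi_l\ge1/(4l^2)$. On an interval where the sine is monotone,
\[
|\sin\varphi-\sin\varphi'|\ge1-\cos(\varphi-\varphi')\ge2(\varphi-\varphi')^2/\pi^2 .
\]
Thus $|m(t_k)-m(t_l)|\ge c\nu l^{-4}$. But (\ref{eq:close}) bounds the same quantity by $C\nu^2l^{-4}$. This proves the claim.

As $A_k=e^{-\varphi_k}$, summing over sweeps gives, for all $z\in\mathbb R$ and $L\ge3$,
\begin{equation}\label{eq:overlap}
\sum_{k\ge L:\ z\in I_k}A_k\le A_L\Big(1+\sum_{j\ge0}e^{-\pi j}\Big)\le3A_L .
\end{equation}

\emph{Step 3: the function $G$.} Let $\Psi(p,v,f)\df p/(v+pf)$ on the box $[1,3]\times[\frac14,\frac12]\times[-\frac1{24},\frac1{24}]$. There $\Psi$ is smooth, $\Psi>1$, and
\begin{equation}\label{eq:psi}
\Psi=p/v+\cO(|f|),\qquad\partial_p\Psi=1/v+\cO(|f|).
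\end{equation}
Start with $G_2\equiv2$, $p_2=2$ and $\rho_i(2)=\Psi(2,\frac13,0)=6$. Suppose that $G_{k-1}$ takes values in $[1,3]$ and that $p_{k-1}\in[1,3]$. Define
\begin{align}
p_k&\df(1-\gamma_k)p_{k-1}+\gamma_kG_{k-1}(z_k)\in[1,3],\nonumber\\
\rho_i(k)&\df\Psi(p_k,v_i(k),f_i(k)),\label{eq:defrho}\\
Y_{k,i}&\df v_i(k)\Big[\rho_i(k-1)+\frac{\rho_i(k)-\rho_i(k-1)}{\gamma_k}\Big].\label{eq:defY}
\end{align}
By (\ref{eq:slow}), (\ref{eq:psi}) and the mean value theorem,
\begin{align*}
v_i(k)\rho_i(k-1)&=p_{k-1}+\cO(\nu A_k),\\
v_i(k)\big(\rho_i(k)-\rho_i(k-1)\big)&=(p_k-p_{k-1})\big(1+\cO(\nu A_k)\big)+\cO(\nu A_k/k).
\end{align*}
Now $(p_k-p_{k-1})/\gamma_k=G_{k-1}(z_k)-p_{k-1}\in[-2,2]$ and $k\gamma_k\ge1/64$. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:Y}
|Y_{k,i}-G_{k-1}(z_k)|\le C_1\nu A_k .
\end{equation}
Let $\psi_k$ be the continuous function that vanishes outside $I_k$, takes the value $Y_{k,i}-G_{k-1}(z_{k,i})$ at each node $z_{k,i}$, and is affine on each of the four subintervals of $I_k$ cut out by the nodes. Put $G_k\df G_{k-1}+\psi_k$. Then $G_k(z_{k,i})=Y_{k,i}$.

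Take $\nu\le1/(6C_1)$. We show by induction that
\begin{equation}\label{eq:bump}
\sup|\psi_k|\le2C_1\nu A_k .
\end{equation}
If (\ref{eq:bump}) holds for all indices up to $k$, then (\ref{eq:overlap}) gives $|G_k-2|\le6C_1\nu\le1$, so the construction can continue. Assume (\ref{eq:bump}) for all $l<k$. Each such $\psi_l$ is Lipschitz with constant $4C_1\nu/r_l$, and only those with $l<\sqrt k$ can be nonzero on $I_k$. Thus
\[
|G_{k-1}(z_{k,i})-G_{k-1}(z_k)|\le4C_1\nu\sum_{3\le l<\sqrt k}(l/k)^9\le4C_1\nu k^{-4}\le C_1\nu A_k .
\]
Together with (\ref{eq:Y}), this proves (\ref{eq:bump}) for $k$.

By (\ref{eq:overlap}) and (\ref{eq:bump}), $G_k$ converges uniformly to a continuous function $G:\mathbb R\to[1,3]$. Later intervals contain no earlier node, so $G(z_{k,i})=Y_{k,i}$ for all $k$ and $i$.

\emph{Step 4: verification.} With this $G$, the utilities (\ref{eq:example}) give $\tilde u_i(k)=Y_{k,i}/v_i(k)$. So (\ref{eq:defY}) is the filter equation (\ref{eq:rho}), and $\hat u_i(k)=\rho_i(k)$ because $\Psi>1$. By (\ref{eq:defrho}),
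\[
\frac1{\rho_i(k)}=\frac{v_i(k)}{p_k}+f_i(k),\qquad\sum_j\frac1{\rho_j(k)}=\frac1{p_k}.
\]
Hence $F_i(k)=f_i(k)$, and (\ref{eq:v}) holds. The initial state is admissible with $\oc=12$. Thus the nonconvergent sequence $v(k)$ is the trajectory of the recursion.

Finally, let $|z-z'|\le h$. Splitting $\sum_k\psi_k$ at an index $L$ gives
\[
|G(z)-G(z')|\le C\nu^{-1}L^{10}h+12C_1\nu A_L .
\]
For small $h$, take $L=\lceil h^{-1/20}\rceil$. If $\epsilon_k=1/k$ in the shifted index, then $A_L=\cO(1/\log L)$, and the bound is $\cO(1/\log(1/h))$. The utilities (\ref{eq:example}) obey a bound of the same order. Since $1/\log(1/h)$ is concave near zero, they admit a modulus of this order.
\end{proof}

\subsection{Discussion}

For step-sizes $1/(k+n)$ and moduli of order $(\log(1/h))^{-\theta}$, Theorems~\ref{th:main} and~\ref{th:sharp} give a complete answer: the resources converge almost surely for all instances and all admissible initial states if and only if $\theta>1$. The counterexample with $\gamma_k\equiv1$ is a trajectory of the noise-free resource update of \cite{Cha}, run with vanishing step-sizes. So the threshold is not caused by our filter.

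A constant step-size keeps the ability to adapt, which motivated its use in \cite{Cha}. The bound (\ref{eq:finite}) is uniform over admissible initial states, and the state remains admissible. Suppose that the demand changes at $M$ deterministic times, and that all the resulting utilities share $\oc$ and $\omega$. Applying (\ref{eq:finite}) between consecutive changes gives the same bound, for the residual of the current utilities, with $(M+1)/(\epsilon K)$ as its first term.

\section{Conclusions and Future Work}\label{sec:conclusions}

With filtered measurements and a one-measurement operation-level update, the fairness dynamics of \cite{Cha} reach a single fair allocation almost surely under bounded, centered, persistent noise. For fixed demand, this holds for all continuous utilities that are concave in the operation-level, once the step-sizes are matched to their modulus. Some such matching is necessary.

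Several questions remain. We have not optimized the exponent $1/10$ or the constant in (\ref{eq:finite}). When the efficient operation-level is not unique, we prove that $s(k)$ approaches the set of maximizers, but not that it converges. Finally, our threshold is exact on the scale of powers of $\log(1/h)$. We do not know whether the Dini condition $\int_0^1\omega(h)h^{-1}dh<\infty$ suffices for step-sizes of order $1/k$.

\end{document}
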